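# The Sharp Dimension Exponent 5/7 for Model Selection by Wald Statistics in Fixed-Design Logistic, Poisson and Cox Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The knock-one-out (KOO) Wald method keeps a variable when its Wald statistic in the full model exceeds $n^{1/4}$ in absolute value. It is known to be consistent with $k=O(n^a)$ variables for $a<1/2$, under assumptions on the estimator. We determine the critical exponent for logistic, Poisson and Cox regression with non-random designs. Suppose that the squared row norms are $O(n^a)$, the normalized Gram matrix is uniformly positive definite, the linear predictors are bounded, and the non-zero coefficients are bounded away from zero. In the Cox model, assume also independent censoring and the usual positivity conditions on a finite follow-up period. Then the unmodified method is consistent for every $a<5/7$. For every $a\in(5/7,1)$, each model admits designs satisfying these conditions for which, with probability tending to one, no threshold selects the true model. If the normalized $\ell_1$ and $\ell_2$ norms are also equivalent on the model space, the threshold $n^\gamma$, $0<\gamma<1/2$, is consistent for $a<1/2+\gamma$ and can fail for $a>1/2+\gamma$.

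AMS 2000 Subject Classification: primary 62J12; secondary 62F12, 62N02

Key Words and Phrases: Consistency, Cox proportional hazards model, Generalized linear models, Hauck–Donner effect, KOO method, Observed information.

## 1. Introduction

This paper asks how many explanatory variables can be handled by selection based on Wald statistics. KOO methods judge each variable within the full model and so avoid a search over subsets. They go back to Zhao et al. (1986) and Nishii et al. (1988), and Bauer et al. (1988) studied a related use of individual tests. Bai et al. (2024) treat large-dimensional multivariate linear regression.

Sakurai, Fujikoshi and Yamada (preprint) proposed the KOO-Wald method for generalized linear models (GLMs) and the Cox model. It requires one fit and uses the threshold $n^{1/4}$. Their Theorem 3.1 gives consistency when $k=O(n^a)$ and $a<1/2$. It assumes that the estimator and its standard error retain their classical behavior as $k$ grows. They leave open whether the conditions can be relaxed.

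Existing likelihood theory does not settle this question. For general designs with row norms of order $\sqrt k$, the deterministic inequalities of Kuchibhotla (2018) apply to logistic and Poisson regression up to $k$ of order $n^{1/2}$. Fan et al. (2017) justify Wald tests for $k=o(n^{1/2})$ under further design conditions. The proof of a result for $k=o(n)$ in Liang and Du (2012) is incorrect according to Zhang (2018). The closest work for arbitrary designs is Mammen (1989), whose expansion of M-estimators in linear models reaches $n^{2/3}$, up to logarithms, when leverages are of order $k/n$. Lin et al. (2024) reach the same exponent for Z-estimators with random data. Chardon et al. (2026) treat arbitrary logistic designs, but study the likelihood ratio of the whole parameter.

Much more is known about the estimator for Gaussian or otherwise regular random designs, including $k$ proportional to $n$. See Sur and Candès (2019), Ye et al. (2022), Chardon et al. (2024) and Lerasle and Roche (2026). Those results use the distribution of the design.

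Under conditions A0–A3 below, which contain no assumption on the estimator, we obtain the following for coefficients that are zero or bounded away from zero.

- Result 1: The original method is consistent for $a<5/7$ in logistic, Poisson and Cox regression.
- Result 2: For $a>5/7$ there are designs on which every threshold fails, even one chosen from the data.
- Result 3: Under an additional norm equivalence B1, the critical exponent for the threshold $n^\gamma$ is $1/2+\gamma$. It equals $3/4$ for the original threshold, and any $a<1$ can be reached by changing the threshold.
- Limitation: The linear predictors must be $o(\log n)$ in the GLMs and bounded in the Cox model.

The exponent $5/7$ comes from the standard error. Beyond $k=n^{2/3}$, accumulated bias of the Neyman and Scott (1948) type can send some fitted predictors to infinity, although the true ones are bounded. The observed information may then collapse, as in the effect described by Hauck and Donner (1977). We show that a collapse makes many fitted values sensitive to their own responses. A covariance identity and an entropy bound show that this is improbable when $a<5/7$.

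Section 2 fixes the notation. Section 3 states the consistency theorems, and Section 4 shows that their dimension exponents are sharp. Section 5 treats a version without standard errors, and Section 6 concludes. All proofs are in the Appendix.

## 2. Notations and Preliminaries

Let $X:n\times k$ be non-random with rows $x_i'$. Let $\beta$ be the true coefficient vector, $\eta=X\beta$, and $\boldsymbol j_*=\{j:\beta_j\ne0\}$. All of these may depend on $n$. Let $V$ be the span of $\mathbf 1$ and the columns of $X$. The Euclidean norm is $\|\cdot\|$, and $c,C$ are positive constants that do not depend on $n$ and may change between occurrences.

**GLMs.** The model contains an intercept, and the responses $y_i$ are independent with mean $b'(\eta_i)$. They are Bernoulli with $b(x)=\log(1+e^x)$, or Poisson with $b(x)=e^x$. Put

$$L(\theta)=\sum_i\{b(x_i'\theta)-y_ix_i'\theta\}.$$

**Cox model.** There is no intercept. The failure time $y_i$ has cumulative hazard $e^{\eta_i}\Lambda_0(t)$, where $\Lambda_0$ is continuous. All failure times and censoring times $c_i$ are independent, and follow-up ends at $\tau$. Let $t_i=\min(y_i,c_i,\tau)$ and $Y_i(t)=1(t_i\ge t)$. Let $N_i(t)$ indicate an observed failure by time $t$, and let $\mathcal E$ be the set of observed failure times. Put

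$$S(t,\theta)=\sum_iY_i(t)e^{x_i'\theta},\qquad p_i(t,\theta)=\frac{Y_i(t)e^{x_i'\theta}}{S(t,\theta)},$$

$$L(\theta)=\sum_{t\in\mathcal E}\log S(t,\theta)-\sum_iN_i(\tau)x_i'\theta .$$

In each model $\hat\beta$ minimizes $L$. Write $I(\theta)=\nabla^2L(\theta)$, $\hat I=I(\hat\beta)$, and

$$\hat\sigma_j^2=(\hat I^{-1})_{jj},\qquad T_j=\hat\beta_j/\hat\sigma_j,\qquad \hat{\boldsymbol j}=\{j:|T_j|>n^\gamma\}.$$

Here $0<\gamma<1/2$, and the original method has $\gamma=1/4$.

For $\nu>0$, we call the rule *$\nu$-consistent* if, with probability tending to one, $\hat\beta$ exists and

$$|T_j|\le n^\gamma\ \text{ for all } j \text{ with }\beta_j=0,\qquad \operatorname{sign}(\beta_j)T_j>n^\gamma\ \text{ for all } j\text{ with }|\beta_j|\ge n^{-\nu}.$$

If every non-zero coefficient satisfies $|\beta_j|\ge n^{-\nu}$, this gives $P(\hat{\boldsymbol j}=\boldsymbol j_*)\to1$, together with recovery of all signs.

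## 3. Main result

We use the following assumptions.

**A0 Model.** The full model is one of the three in Section 2 and contains the true model.

**A1 Dimension.** For some $0<a<1$, $k=O(n^a)$ and $\max_i\|x_i\|^2=O(n^a)$.

**A2 Design.** In the GLMs, $\lambda_{\min}(X'X)\ge cn$. In the Cox model, this holds after the columns are centered.

**A3 Linear predictor and follow-up.** In the GLMs, $\max_i|\eta_i|=o(\log n)$. In the Cox model, $\max_i|\eta_i|\le C$, $c\le\Lambda_0(\tau)\le C$, and $\min_iP(c_i\ge\tau)\ge c$.

For bounded covariates, the second part of A1 follows from the first.

**Theorem 3.1.** *Assume A0–A3 with $a<5/7$. The rule with threshold $n^{1/4}$ is $\nu$-consistent for $0<\nu<3/28$. In particular, if the non-zero coefficients are bounded away from zero, then*

$$\lim_{n\to\infty}P(\hat{\boldsymbol j}=\boldsymbol j_*)=1.$$

*More generally, for $a<5/7$ the threshold $n^\gamma$ is $\nu$-consistent whenever $a<1/2+\gamma$ and $\gamma+\nu<5/14$.*

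The main step is a bound on the observed information.

**Theorem 3.2.** *Assume A0–A3 with $a<5/7$. For every $a'<5/7$,*

$$\lim_{n\to\infty}P\{\lambda_{\min}(\hat I)\ge n^{a'}\}=1 .$$

The range is larger if no direction of the design is carried by few observations.

**B1 Norm equivalence.** $\|z\|_1\ge c\sqrt n\,\|z\|$ for all $z\in V$.

**Theorem 3.3.** *Assume A0–A3, and assume either B1 or $a<2/3$. The threshold $n^\gamma$ is $\nu$-consistent whenever $a<1/2+\gamma$ and $\gamma+\nu<1/2$.*

## 4. Sharpness of the Dimension Conditions

Call a sequence of models *regular* if it satisfies A0–A3 with $k\asymp n^a$, and in addition $|x_{ij}|\le2$, $|\eta_i|\le1$, $\lambda_{\max}(X'X)\le Cn$ and $\beta_j\in\{-1,0,1\}$.

**Theorem 4.1.** *Let $5/7<a<1$. In each of the three models there is a regular sequence, with coefficients $\beta_2=0$ and $\beta_3=1$, such that with probability tending to one*

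$$T_2\ge cn^{a-1/2},\qquad |T_3|\le\exp(-n^c).$$

*Consequently,*

$$P\big(\{j:|T_j|>d\}=\boldsymbol j_*\text{ for some }d\ge0\big)\to0 .$$

Thus the threshold $n^{1/4}$ attains the largest dimension exponent that any threshold can attain under A0–A3.

**Theorem 4.2.** *Let $1/2+\gamma<a<1$. In each of the three models there is a regular sequence satisfying B1, with $\beta_2=0$, such that $P(T_2<-n^\gamma)\to1$.*

## 5. Extending the Method

The standard error can be avoided, at the cost of $k$ further fits, by using

$$\tilde T_j=\operatorname{sign}(\hat\beta_j)\Big[2\Big\{\inf_{\theta_j=0}L(\theta)-L(\hat\beta)\Big\}\Big]^{1/2}.$$

**Theorem 5.1.** *Assume A0–A3 with $a<3/4$. The rule that uses $\tilde T_j$ in place of $T_j$, with threshold $n^{1/4}$, is $\nu$-consistent for $0<\nu\le1/8$.*

For $5/7<a<3/4$, this rule therefore succeeds on the designs of Theorem 4.1.

## 6. Concluding Remarks

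For the three models and coefficients of fixed size, the critical exponent of the KOO-Wald method is $5/7$ under A0–A3, and $3/4$ when B1 is added. We have not treated the boundary exponents, other link functions, or linear predictors larger than A3 permits. We do not claim that the bound on $\nu$ in Theorem 3.1 is optimal. The results are asymptotic, and no numerical experiments are reported.

## Appendix: Proofs of Consistency and Sharpness

### A.1 Notation and tools

A1 remains true when $a$ is increased, and every upper bound on $a$ above exceeds $1/2$. We therefore assume $a>1/2$, and take $n$ large.

In the GLMs, put

$$w_i=\omega_i=b''(\eta_i),\qquad \epsilon_i=y_i-b'(\eta_i),\qquad \mathcal R=\mathcal A=\{1,\dots,n\}.$$

Then $w_i=n^{o(1)}$ uniformly, $|b'''|\le b''$, and $b''$ is log-concave.

In the Cox model, choose $t_0$ with $\Lambda_0(t_0)=\Lambda_0(\tau)/2$. Let $\mathcal A\supset\mathcal R$ be the risk sets at $t_0$ and $\tau$, and put

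$$w_i=EN_i(\tau),\qquad\omega_i=1(i\in\mathcal R),\qquad\epsilon_i=N_i(\tau)-e^{\eta_i}\Lambda_0(t_i).$$

Then $c\le w_i\le1$. The $\epsilon_i$ are independent and bounded, with mean zero and variance $w_i$ (see Andersen and Gill, 1982, for the martingale formulation). We translate the covariates so that $\sum w_ix_i=0$. This leaves $L$ unchanged and preserves the assumptions. Recall that

$$v'I(\theta)v=\sum_{t\in\mathcal E}\min_m\sum_ip_i(t,\theta)(x_i'v-m)^2. \tag{1}$$

In all models, let $W=\operatorname{diag}(w_i)$, $H=X'WX$, $\|v\|_H^2=v'Hv$, $\sigma_j^2=(H^{-1})_{jj}$ and $h_i=x_i'H^{-1}x_i$. Then $\lambda_{\min}(H)\ge n^{1-o(1)}$. Define

$$h=\max(n^{a-1},\max_ih_i)=n^{a-1+o(1)},\qquad\lambda=h\log n,\qquad D=n\lambda^2=n^{2a-1+o(1)}.$$

We expand $L$ around the linear approximation to $\hat\beta$:

$$\delta=H^{-1}X'\epsilon,\qquad\beta^\circ=\beta+\delta,\qquad\alpha=X\delta,$$

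$$B(v)=L(\beta^\circ+v)-L(\beta^\circ)-\nabla L(\beta^\circ)'v.$$

From $|b'''|\le b''$ or (1) we have the self-concordance bound (compare Bach, 2010)

$$e^{-2\|Xv\|_\infty}I(\theta)\preceq I(\theta+v)\preceq e^{2\|Xv\|_\infty}I(\theta),\qquad\|Xv\|_\infty\le\sqrt h\,\|v\|_H. \tag{2}$$

The convex function $\phi(x)=x^2/(2+|x|)$ satisfies $\phi(x+y)\le2\phi(x)+2\phi(y)$ and

$$\phi(x)\le e^{-|x|}-1+|x|\le e^x-1-x,\qquad s|x|\le\phi(x)+s^2\quad(0\le s\le1/2). \tag{3}$$

We use the symmetrization, contraction, Khintchine and Lévy inequalities in the forms given by Ledoux and Talagrand (1991). We also use the following results, of which the first three are in that book. Here $\varsigma$ is a vector of independent random signs, $\mathsf g$ is standard normal, and $\mathcal N$ denotes a covering number.

- (Sudakov and its dual.) For $T\subset\mathbb R^N$, $r\sqrt{\log\mathcal N(T,\ell_2,r)}\le CE\sup_{z\in T}\mathsf g'z$. For the Euclidean unit ball $B_2$ and any norm $|\cdot|_*$, $r\sqrt{\log\mathcal N(B_2,|\cdot|_*,r)}\le CE|\mathsf g|_*$.
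- (Dudley.) If $0\in T$ and $r_0>0$, then $E\sup_T|\varsigma'z|\le C\{r_0\sqrt N+\int_{r_0}^\infty\sqrt{\log\mathcal N(T,\ell_2,r)}\,dr\}$.
- For a matrix $M$ and $q\ge2$, the $L^q$ norm of $\|M\varsigma\|$ is at most $C(\|M\|_F+\sqrt q\,\|M\|_{\rm op})$.
- (Tropp, 2012.) Suppose that independent positive semidefinite $p\times p$ matrices have norms at most $r$, and that the mean of their sum has smallest eigenvalue at least $\mu$. Then the sum has smallest eigenvalue below $\mu/2$ with probability at most $pe^{-\mu/(8r)}$.
- (van de Geer, 1995.) A martingale $M$ starting at zero, with jumps bounded by $r$ and predictable variation bounded by $s^2$, satisfies $P(\sup|M|\ge x)\le2\exp\{-x^2/(2rx+2s^2)\}$.

An event is called *likely* if its probability is $1-O(n^{-10})$. By Markov's inequality, if $O(n)$ variables have $L^q$ norms at most $r$ for $q=\log n$, it is likely that all are at most $Cr$ in absolute value.

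### A.2 Approximation of the estimator

**Lemma A.1.** *Under A0–A3 there is a likely event $\Omega$, determined by the data, on which:*

*(i) $\|\alpha\|_\infty\le C\sqrt\lambda$, and $|\delta_j|\le C\sigma_j\sqrt{\log n}$ for all $j$.*

*(ii) $cH\preceq I(\beta^\circ)\preceq CH$.*

*(iii) $|\nabla L(\beta^\circ)'v|\le B(v)/2+CD$ for all $v$.*

*In the Cox model the following also hold on $\Omega$.*

*(iv) Each of $[0,t_0)$ and $(t_0,\tau]$ contains at least $cn$ observed failures. Moreover, $\|z_{\mathcal R}\|_p\ge c\|z\|_p$ for $p=1,2$ and all $z\in V$.*

*(v) Uniformly in $t\le\tau$, $S(t,\beta^\circ)/S(t,\beta)=1+O(\lambda)$, and*

$$\tilde\Lambda(t):=\sum_{s\in\mathcal E,\,s\le t}S(s,\beta)^{-1}=\Lambda_0(t)+O\big(\sqrt{\log n/n}\big).$$

*Proof for the GLMs.* For $|s|\le1$ we have $\log Ee^{s\epsilon_i}\le w_is^2$. Hence, if $\|v\|_H=1$,

$$P(|v'X'\epsilon|>x)\le2e^{-x^2/4}\qquad(0\le x\le2h^{-1/2}).$$

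So it is likely that $|\alpha_i|\le7\sqrt{h_i\log n}$ and $|\delta_j|\le7\sigma_j\sqrt{\log n}$ for all $i,j$. This gives (i), and (2) gives (ii).

Since $X'\epsilon=X'W\alpha$, we have $\nabla L(\beta^\circ)=X'r$, where

$$r_i=b'(\eta_i+\alpha_i)-b'(\eta_i)-w_i\alpha_i,\qquad |r_i|\le w_i\alpha_i^2.$$

Also $B(v)\ge e^{-1}\sum w_i\phi(x_i'v)$. Applying (3) with $s=2e\alpha_i^2$ gives

$$|r'Xv|\le B(v)/2+2e\sum w_i\alpha_i^4.$$

Because $\sum w_ih_i=k\le Cnh$, the last sum is at most $Chk\log^2n\le CD$.

*Proof for the Cox model.* Let $\Pi$ be the orthogonal projection on $V$, and let $K=XH^{-1}X'$, so that $\alpha=K\epsilon$. For $z=Xv-m\mathbf1$, the centering gives

$$\sum w_iz_i^2=\|v\|_H^2+m^2\sum w_i,\qquad |m|\le C\|z\|_1/n. \tag{4}$$

Thus $\|z\|_\infty^2\le Ch\|z\|^2$ on $V$, and $\Pi_{ii}\le Ch$. Since $KWK=K$, we also have $\|K\|_{\rm op}\le C$ and $\sum_lK_{il}^2\le Ch$.

*Step 1: (i), (ii) and (iv).* Hoeffding's inequality gives (i) and the failure counts. Since $E\omega_i\ge c$, Tropp's inequality on $V$ gives (iv) for $p=2$.

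For $p=1$ we use the argument of Talagrand (1990). By symmetrization and contraction, with $q=\log n$,

$$\Big\|\sup_{z\in V,\ \|z\|_1\le1}\Big|\sum(\omega_i-E\omega_i)|z_i|\Big|\Big\|_{L^q}\le4\big\|\,\|\Pi\varsigma\|_\infty\big\|_{L^q}\le C\sqrt\lambda\to0.$$

This proves (iv). In particular $|\mathcal R|\ge cn$, so $p_i(t,\beta^\circ)\asymp1/n$ for all subjects at risk. Now (ii) follows from (1), (4) and (iv).

*Step 2: (v).* Let $g_i(t)=Y_i(t)e^{\eta_i}$ and $\bar g(t)=Eg(t)$. By (i),

$$S(t,\beta^\circ)-S(t,\beta)=\bar g(t)'\alpha+[\Pi\{g(t)-\bar g(t)\}]'\alpha+O(n\lambda).$$

The curve $\bar g$ is bounded and coordinatewise monotone, so it has a $1$-net in $\ell_1$ with $O(n)$ points. Hoeffding's inequality on this net makes $\sup_t|\bar g(t)'\alpha|\le C\sqrt{n\log n}\le Cn\lambda$ likely.

For the second term, symmetrize, order the subjects by $t_i$, and apply Lévy's inequality and the moment bound for $\|M\varsigma\|$. It is then likely that

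$$\sup_t\|\Pi\{g(t)-\bar g(t)\}\|\le C(\sqrt k+\sqrt{\log n}), \tag{5}$$

where $C$ depends only on the bound for $\eta$. Since $\|\alpha\|\le C\sqrt{n\lambda}$, the first part of (v) follows.

On $\{S(\tau,\beta)\ge cn\}$, the process $\tilde\Lambda-\Lambda_0$ equals the martingale

$$\int_0^t\frac{1\{S(s,\beta)\ge cn\}}{S(s,\beta)}\sum_i\{dN_i(s)-g_i(s)\,d\Lambda_0(s)\}.$$

Its jumps and predictable variation are at most $C/n$. This gives the second part.

*Step 3: the score.* We have $-\nabla L(\beta^\circ)=X'r$, where $r_i=N_i(\tau)-\sum_{t\in\mathcal E}p_i(t,\beta^\circ)$ and $\sum r_i=0$. Put $\xi_i=e^{\eta_i}\Lambda_0(t_i)-w_i$, which is bounded and centered. By (i) and (v), uniformly in $i$,

$$r_i=\epsilon_i-w_i\alpha_i-\xi_i\alpha_i+O(\lambda)=\epsilon_i-w_i\alpha_i-f_i+O(\lambda),\qquad f_i=\xi_i\sum_{l\ne i}K_{il}\epsilon_l.$$

For $z=Xv-m\mathbf1$, we have $(\epsilon-W\alpha)'z=-m\sum\epsilon_i$. By (4) and Hoeffding's inequality, it is likely that this is at most $C\lambda\|z\|_1$ in absolute value for all $z\in V$.

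Next, $|f'z|\le\|\Pi f\|_\infty\|z\|_1$. For fixed $j$ we have $(\Pi f)_j=\sum_{i\ne l}M_{il}\xi_i\epsilon_l$, where $M_{il}=\Pi_{ji}K_{il}$ and $\|M\|_F\le Ch$. This sum is four times the average, over all subsets $U$, of the sums restricted to $i\in U$, $l\notin U$. In a restricted sum the two families of variables are independent. Two applications of Khintchine's inequality for bounded centered variables, with Minkowski's inequality, bound its $L^q$ norm by $Cq\|M\|_F$. So $\|\Pi f\|_\infty\le C\lambda$ is likely. Together with (iv), this gives

$$|r'z|\le C\lambda\|z_{\mathcal R}\|_1\qquad(z\in V). \tag{6}$$

*Step 4: (iii).* Write $p_{it}=p_i(t,\beta^\circ)$ and $m_t=\log\sum_ip_{it}e^{x_i'v}$. Then

$$B(v)=\sum_{t\in\mathcal E}\sum_ip_{it}\{e^{x_i'v-m_t}-1-(x_i'v-m_t)\}. \tag{7}$$

By (3) and (iv), there is a $t\in\mathcal E$ for which $z=Xv-m_t\mathbf1$ satisfies $B(v)\ge c\sum_{\mathcal R}\phi(z_i)$. Since $r'Xv=r'z$, (6) and (3) give (iii). ∎

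**Lemma A.2.** *On $\Omega$, $\hat\beta$ exists and is unique. With $\hat v=\hat\beta-\beta^\circ$ and $u=X\hat v$, the following hold.*

*(a) $B(\hat v)\le CD$ and $\|\hat v\|_H\le C(\sqrt D+\sqrt h\,D)\le n$.*

*(b) $\sum_{\mathcal A}\phi(u_i)\le Dn^{o(1)}$. In the Cox model, also $\sum_{\mathcal A}|e^{u_i}-1|\le Cn\lambda$.*

*(c) $v'\hat Iv\ge c\min_m\sum_{|u_i|<2}\omega_i(x_i'v-m)^2$ for all $v$. In the GLMs this holds with $m=0$.*

*(d) $\max_j|\hat\beta_j-\beta_j|/\hat\sigma_j\le C\sqrt{D\log n}$.*

*Proof.* Lemma A.1 and integration of (2) give

$$\tfrac12B(v)-CD\le L(\beta^\circ+v)-L(\beta^\circ)\le\tfrac32B(v)+CD,\qquad B(v)\ge\frac{c\|v\|_H^2}{1+\sqrt h\,\|v\|_H}. \tag{8}$$

So $L$ is coercive, and it is strictly convex by (2). Since $L(\hat\beta)\le L(\beta^\circ)$, (a) follows.

In the GLMs, (b) follows from $B(\hat v)\ge e^{-1}\sum w_i\phi(u_i)$, and (c) follows from $|b'''|\le b''$.

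In the Cox model, take $v=\hat v$ in (7). By (iv), there is a failure time $t<t_0$ for which $z=u-m_t\mathbf1$ satisfies $\sum_{\mathcal A}(e^{z_i}-1-z_i)\le CD$. Treating $|z_i|\le1$ and $|z_i|>1$ separately, we obtain

$$\sum_{\mathcal A}(|z_i|+|e^{z_i}-1|)\le C(\sqrt{nD}+D)\le Cn\lambda.$$

By (4) and (iv), $|m_t|\le C\lambda$, and (b) follows. Hence $S(t,\hat\beta)\le Cn$ for $t\ge t_0$. At these times $p_i(t,\hat\beta)\ge c/n$ whenever $i\in\mathcal R$ and $|u_i|<2$. Now (1) gives (c).

For (d), define indices $\iota$ and weights $w_\iota(s)$, $0\le s\le1$, as follows.

- GLMs: $\iota=i$, $u_\iota=u_i$ and $w_\iota(s)=b''(\eta_i+\alpha_i+su_i)$.
- Cox model: $\iota=(i,t)$ with $t\in\mathcal E$ and $Y_i(t)=1$, $u_\iota=u_i-m_t$ and $w_\iota(s)=p_{it}e^{su_\iota}$.

The function $\log w_\iota$ is concave with Lipschitz constant $|u_\iota|$. With $\bar w_\iota=\int_0^1w_\iota(s)\,ds$,

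$$\sum\bar w_\iota u_\iota^2=\{\nabla L(\hat\beta)-\nabla L(\beta^\circ)\}'\hat v\le CD.$$

The Lipschitz property gives $w_\iota(1)\le(1+|u_\iota|)\bar w_\iota$, so $\sum_{|u_\iota|>1}w_\iota(1)\le CD$. Since $x_ix_i'\preceq hH$,

$$\hat I\preceq\sum w_\iota(1)x_ix_i'\preceq C(1+hD)H.$$

Further, $w_\iota(0)\ge c/n$ and $w_\iota(1)\le Cn$. Concavity gives $w_\iota(s)\ge w_\iota(0)^{1-s}w_\iota(1)^s$, and hence $w_\iota(1)\le C\bar w_\iota\log n$. Thus $\hat v'\hat I\hat v\le\sum w_\iota(1)u_\iota^2\le CD\log n$. Finally,

$$\frac{|\hat\beta_j-\beta_j|}{\hat\sigma_j}\le C\sqrt{1+hD}\,\frac{|\delta_j|}{\sigma_j}+(\hat v'\hat I\hat v)^{1/2}\le C\sqrt{D\log n}.\qquad∎$$

### A.3 Proof of Theorem 3.2

Let $\psi(x)=\operatorname{sign}(x)(|x|-1)_+$, applied coordinatewise to vectors. The next lemma combines sparsity with $\ell_\infty$ covers, in the spirit of Rudelson and Vershynin (2008).

**Lemma A.3.** *Let $U\subset\mathbb R^N$, $N\le n$, be a subspace on which $\|z\|_\infty^2\le h'\|z\|^2$. Suppose that $h'\ge1/n$ and $1\le D'\le n$. For $\mathcal U=\{z\in U:\sum\phi(z_i)\le D'\}$,*

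$$E\sup_{z\in\mathcal U}|\varsigma'\psi(z)|\le CD'\sqrt{h'}\,(\log n)^{3/2}.$$

*Proof.* Let $\Pi_U$ be the projection on $U$, and put $\Gamma=D'\sqrt{h'\log n}$. We have $E\|\Pi_U\mathsf g\|_\infty\le C\sqrt{h'\log n}$.

Split $z\in\mathcal U$ as $z^{(1)}+z^{(2)}$ according to whether $|z_i|\le1$. Then

$$z=\Pi_Uz^{(1)}+\Pi_Uz^{(2)},\qquad\|z^{(1)}\|^2\le3D',\qquad\|z^{(2)}\|_1\le3D'.$$

In particular, $\psi(z)$ has at most $3D'$ non-zero coordinates, and $\|\psi(z)\|\le3D'$.

Apply Sudakov's inequality to the projected $\ell_1$ ball of radius $3D'$. For $r\ge\sqrt{D'}$, this covers $\mathcal U$ by $\exp(C\Gamma^2/r^2)$ Euclidean balls in $U$ of radius $3r$. The map $\psi$ does not increase their diameters.

For $r<\sqrt{D'}$, start from the cover of radius $3\sqrt{D'}$. By the dual Sudakov inequality, each of its balls is covered by $\exp(C\Gamma^2/r^2)$ balls of $\ell_\infty$ radius $r/\sqrt{D'}$. Two points $z,\tilde z\in\mathcal U$ in one such ball satisfy

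$$\|\psi(z)-\psi(\tilde z)\|\le\sqrt{6D'}\,\|z-\tilde z\|_\infty\le5r.$$

Hence $\log\mathcal N(\psi(\mathcal U),\ell_2,r)\le C\Gamma^2/r^2$ for all $r>0$. Dudley's inequality with $r_0=1/n$ completes the proof. ∎

We now show that the event $\mathcal D=\Omega\cap\{\hat I\not\succeq(h/8)H\}$ satisfies

$$P(\mathcal D)\le h^{3/2}Dn^{o(1)}+o(1)=n^{(7a-5)/2+o(1)}+o(1). \tag{9}$$

On $\Omega\setminus\mathcal D$ we have $\lambda_{\min}(\hat I)\ge n^{a-o(1)}$. Increasing $a$ to a value in $(a',5/7)$ then proves the theorem.

*Step 1: changing one response.* Let $O$ denote the data. Define modified data $O^{(i)}$, a sign $s_i$ and a centered variable $\zeta_i$ as follows.

- Logistic model: replace $y_i$ by $1-y_i$. Put $s_i=1-2y_i$ and $\zeta_i=\epsilon_i$.
- Poisson model: replace $y_i$ by $y_i+1$. Put $s_i=1$ and $\zeta_i=\epsilon_i$.
- Cox model: let $F_i$ be the event that subject $i$ has an observed failure in $(t_0,\tau]$, so that $P(F_i)\ge c$. For $i\in\mathcal R$, replace the outcome by a failure at a time $t_i'$ drawn independently from the law of $t_i$ given $F_i$. Put $s_i=1$ and $\zeta_i=1_{F_i}E\omega_i/P(F_i)-\omega_i$.

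Conditioning on the other subjects gives, for bounded $f$,

$$E\,\zeta_if(O)=E\,\omega_is_i\{f(O^{(i)})-f(O)\}. \tag{10}$$

The Poisson case is the identity of Chen (1975). The Bernoulli case is familiar from covariance penalties (Efron, 2004).

On $\{\omega_i\ne0\}$, the law of $O^{(i)}$ has a density with respect to that of $O$. This density is at most $e^{|\eta_i|}$, $y_ie^{-\eta_i}$ and $C$ in the three models, so its second moment is at most $n^{o(1)}$. By the Cauchy–Schwarz inequality, the event

$$\Omega^*=\{O\in\Omega,\text{ and }O^{(i)}\in\Omega\text{ whenever }\omega_i\ne0\}$$

has probability at least $1-n^{-4+o(1)}$.

Apply (10) to $f=\psi(u_i)1_\Omega$, which is bounded by $n$, and sum over $i$. With a superscript $(i)$ for quantities computed from $O^{(i)}$,

$$E\Big[1_\Omega\sum\zeta_i\psi(u_i)\Big]=E\Big[1_{\Omega^*}\sum\omega_is_i\{\psi(u_i^{(i)})-\psi(u_i)\}\Big]+o(1). \tag{11}$$

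*Step 2: the left side of (11).* Condition on $\mathcal A$. The $\zeta_i$ vanish outside $\mathcal A$ and are conditionally independent and centered. If $\Omega$ has positive conditional probability, the restriction of $V$ to $\mathcal A$ satisfies the hypothesis of Lemma A.3 with $h'=hn^{o(1)}$. In the Cox model this uses Lemma A.1(iv).

By Lemma A.2(b), $u_{\mathcal A}\in\mathcal U$ on $\Omega$, with $D'=Dn^{o(1)}$. The $\zeta_i$ are bounded except in the Poisson model, where the exponential moment bound gives $E\max|\zeta_i|\le\log(2n)+\max w_i$. Symmetrization, contraction and Lemma A.3 therefore bound the left side of (11) by $\sqrt h\,Dn^{o(1)}$.

*Step 3: movement of one fitted value.* We claim that on $\Omega^*$, if $\omega_i\ne0$ and $\|v\|_H\le h^{-1/2}$, then

$$s_i(u_i^{(i)}-u_i)\ge s_ix_i'v-\Delta(v)-C\sqrt\lambda,\qquad\Delta(v)=L(\hat\beta+v)-L(\hat\beta). \tag{12}$$

Write $L^{(i)}=L-\Psi$. Since $L^{(i)}(\hat\beta^{(i)})\le L^{(i)}(\hat\beta+v)$ and $L(\hat\beta^{(i)})\ge L(\hat\beta)$,

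$$\Psi(\hat\beta^{(i)})\ge\Psi(\hat\beta+v)-\Delta(v). \tag{13}$$

In the GLMs, $\Psi(\theta)=s_ix_i'\theta$. Then (12) follows from $u_i=x_i'(\hat\beta-\beta)-\alpha_i$ and Lemma A.1(i).

In the Cox model, with the risk sets of the original data,

$$\Psi(\theta)=\log p_i(t_i',\theta)-\sum_{t\in\mathcal E,\ t>t_i'}\log\{1-p_i(t,\theta)\}.$$

The two data sets have the same $\mathcal A$. Also $\|Xv\|_\infty\le1$ and $\|Xv\|_1\le C\sqrt{n/h}\le Cn\sqrt\lambda$. Lemmas A.1(i) and A.2(b) therefore give

$$\sum_{l\in\mathcal A}|e^{x_l'(\theta-\beta)}-1|\le Cn\sqrt\lambda\qquad\text{for }\theta\in\{\hat\beta+v,\ \hat\beta^{(i)}\}.$$

For these $\theta$ and $t\ge t_0$, it follows that

$$p_i(t,\theta)=O(\sqrt\lambda),\qquad p_i(t,\theta)=p_i(t,\beta)\exp\{x_i'(\theta-\beta)+O(\sqrt\lambda)\}.$$

So $\Psi(\theta)$ lies between the two values $\Psi_0(x_i'(\theta-\beta)\pm C\sqrt\lambda)$, where

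$$\Psi_0(x)=\log p_i(t_i',\beta)+x+e^x\sum_{t\in\mathcal E,\ t>t_i'}p_i(t,\beta).$$

Since $\Psi_0'\ge1$ and $\Delta(v)\ge0$, (13) again gives (12).

*Step 4: the right side of (11).* On $\mathcal D$, choose $v_0$ with $\|v_0\|_H=1$ and $v_0'\hat Iv_0<h/8$. Put $z=Xv_0$ and $\ell_i=z_i^2/(2h)\le1/2$. For $v=s_iz_iv_0/h$, we have $\|v\|_H\le h^{-1/2}$ and $s_ix_i'v=2\ell_i$. By (2), $\Delta(v)\le(e^2/2)v'\hat Iv\le\ell_i$. Off $\mathcal D$, take $v=0$ and $\ell_i=0$. In both cases, (12) gives

$$s_i(u_i^{(i)}-u_i)\ge\ell_i-C\sqrt\lambda .$$

The right side lies in $[-1/2,1/2]$, and $\psi$ is non-decreasing. Therefore

$$s_i\{\psi(u_i^{(i)})-\psi(u_i)\}\ge\ell_i1(|u_i|\ge2)-C\sqrt\lambda\,1(|u_i|>1/2).$$

By Lemma A.2(b), $\sum_{|u_i|>1/2}\omega_i\le Dn^{o(1)}=o(n)$.

On $\mathcal D$ we also have $\sum_{|u_i|\ge2}\omega_iz_i^2\ge c$. In the GLMs this follows from $\sum w_iz_i^2=1$ and Lemma A.2(c). In the Cox model, let $m$ attain the minimum in Lemma A.2(c). By (4) and Lemma A.1(iv),

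$$\sum_{|u_i|\ge2}\omega_i(z_i-m)^2\ge c(1+nm^2)-Ch.$$

The sum has $o(n)$ non-zero terms and $z_i^2\ge(z_i-m)^2/2-m^2$, which gives the assertion.

The right side of (11) is thus at least

$$ch^{-1}P(\mathcal D\cap\Omega^*)-\sqrt h\,Dn^{o(1)}-o(1).$$

Comparison with Step 2 proves (9). ∎

### A.4 Proofs of Theorems 3.1, 3.3 and 5.1

By Lemma A.2(d), on $\Omega$ and for $a<1/2+\gamma$,

$$\max_j|T_j-\beta_j/\hat\sigma_j|\le n^{a-1/2+o(1)}=o(n^\gamma),\qquad|\beta_j|/\hat\sigma_j\ge|\beta_j|\lambda_{\min}(\hat I)^{1/2}. \tag{14}$$

*Theorem 3.1.* Combine (14) with Theorem 3.2, taking $2(\gamma+\nu)<a'<5/7$. ∎

*Theorem 3.3.* By (14), it suffices to show that $\lambda_{\min}(\hat I)\ge n^{1-o(1)}$ on $\Omega$.

If $a<2/3$, then $hD\to0$. Lemma A.2(a) gives $\|u\|_\infty\to0$, so $\hat I\succeq cH$ by (2).

Under B1, $\|z_{\mathcal R}\|_1\ge c\sqrt n\|z\|$ on $V$. Only $o(n)$ indices in $\mathcal R$ have $|u_i|\ge2$, and they contribute $o(\sqrt n)\|z\|$ to this norm. By the Cauchy–Schwarz inequality,

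$$\sum_{i\in\mathcal R,\ |u_i|<2}z_i^2\ge c\|z\|^2\qquad(z\in V).$$

With A2 and Lemma A.2(b), (c), this gives

$$\lambda_{\min}(\hat I)\ge cn\min_iw_i,\qquad\|u\|^2\le Dn^{o(1)}. \tag{15}$$

The first bound completes the proof. ∎

*Theorem 5.1.* Here $D=o(n^{1/2})$. By (8), $L(\beta^\circ)-CD\le L(\hat\beta)\le L(\beta^\circ)$.

If $\beta_j=0$, let $v$ be $-\delta_j/\sigma_j^2$ times the $j$th column of $H^{-1}$. Then $(\beta^\circ+v)_j=0$ and $\|v\|_H^2\le C\log n$. By (2) and (8), $\tilde T_j^2\le C(\log n+D)=o(n^{1/2})$.

If $|\beta_j|\ge n^{-1/8}$, every $\theta$ with $\theta_j\beta_j\le0$ satisfies $\|\theta-\beta^\circ\|_H\ge n^{3/8-o(1)}$. By (8),

$$L(\theta)-L(\beta^\circ)\ge\min\{n^{3/4},n^{7/8-a/2}\}n^{-o(1)}-CD\gg n^{1/2}.$$

Hence $\hat\beta_j$ has the correct sign and $|\tilde T_j|>n^{1/4}$. All these bounds are uniform in $j$. ∎

### A.5 Proof of Theorem 4.1

*The design.* Let $G$ be a power of two with $n^a\le G<2n^a$, and put

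$$m=\lfloor n/(6G)\rfloor,\qquad J=\lceil\sqrt m\log m\rceil,\qquad M=\sqrt{G/J}.$$

Since $a>5/7$, we have $M/m\ge n^c$.

Let $(\mathbf1,Q)$ be a Hadamard matrix of order $G$. The coefficients are $\beta_1,\beta_2,\beta_3$, $\varphi\in\mathbb R^{G-1}$ and $\vartheta\in\mathbb R^G$. Define

$$\chi=(\mathbf1,Q)\vartheta,\qquad\rho_1=G^{-1/2}\chi_1,\qquad\rho_2=(GJ)^{-1/2}\sum_{g=2}^{J+1}\chi_g.$$

Both $\rho_1$ and $\rho_2$ are linear forms of norm one in $\vartheta$. Divide the observations into cells as follows.

| Cells | Size of each | Linear predictor |
|---|---|---|
| $L_1$ | all remaining, at least $Gm$ | $\beta_1$ |
| $L_2$ | $Gm$ | $\beta_1+\beta_2+\rho_1$ |
| $L_3$ | $Gm$ | $\beta_1+\beta_3+\rho_2$ |
| ordinary cells, $1\le g\le G$ | $m$ | $\beta_1+\rho_1+(Q\varphi)_g$ |
| pairs of cells, $2\le g\le J+1$ | $m$ | $\beta_1+M\rho_1\pm\chi_g$ |
| single cells, $J+1<g\le G$ | $m$ | $\beta_1+\chi_g$ |

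All entries of $X$ are at most 2 in absolute value. After $\beta_1$ is subtracted, the squared predictors sum to $Gm(\rho_1^2+\|\varphi\|^2)$ over the ordinary cells. Over the last two rows of the table they sum to a number between $Gm\|\vartheta\|^2$ and $2Gm\|\vartheta\|^2$. Together with the three large cells, this shows that all eigenvalues of $X'X$ are of order $n$.

The true values are $\beta_1=-1$, $\beta_3=1$, and zero otherwise. In the Cox model, delete the intercept and take $\Lambda_0(t)=t$, $\tau=1$ and no other censoring. The sequence is regular. All statements below hold with probability tending to one.

*Cell estimates.* For a cell $g$, let $d_g$ be its total response or its number of failures, and let $\hat\eta_g$ be its fitted predictor. In the GLMs, let $E_g$ be its size $|g|$.

In the Cox model, put $b=\exp$ and fix the free additive constant by $\hat\eta=\eta+\alpha+u$, where $\eta_i\in\{0,1\}$. Let $\hat\Lambda$ have jumps $1/\sum_iY_i(t)e^{\hat\eta_i}$ at $t\in\mathcal E$, and put $E_g=\sum_{i\in g}\hat\Lambda(t_i)$.

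In all models, the residuals $r_g=d_g-E_gb'(\hat\eta_g)$ satisfy the likelihood equations for the table, including the one for $\beta_1$.

Define $\tilde\eta_g$ by $E_gb'(\tilde\eta_g)=d_g$. We claim that $E_g\asymp|g|$ and $\tilde\eta_g-\eta_g\to0$ uniformly over the cells other than $L_3$, and that for a constant $\kappa>0$,

$$\frac1G\sum_{\rm ordinary}\tilde\eta_g-\tilde\eta_{L_1}=-\frac{\kappa+o_p(1)}m,\qquad\tilde\eta_{L_2}-\tilde\eta_{L_1}=o_p(1/m). \tag{16}$$

In the GLMs, expand $(b')^{-1}$ at the true mean. Cell means deviate by $O_p(\sqrt{\log n/m})$ uniformly, so cubic remainders are $o_p(1/m)$. The linear terms average to $O_p(n^{-1/2})=o_p(1/m)$. The law of large numbers for the quadratic terms gives (16) with $\kappa=b'''(-1)/\{2b''(-1)^2\}>0$.

In the Cox model, every cell has a fraction at least $c$ in $\mathcal R$, and $u$ is constant on cells. Lemma A.2(b) therefore gives $\sum_{i=1}^n|e^{u_i}-1|\le Cn\lambda$. By Lemma A.1(v), $d\hat\Lambda=\{1+O(\lambda)\}d\tilde\Lambda$, where $\lambda\asymp(\log n)/m$ and $\tilde\Lambda$ is computed with $\eta_i\in\{0,1\}$.

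Let $\bar Y_g(t)$ and $\bar t_g$ be cell averages. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_t|\bar Y_g(t)-e^{-t}|=O_p(\sqrt{\log n/m})$ uniformly over $g\ne L_3$. Hence, uniformly over these cells,

$$\frac{E_g}{|g|}=\int\bar Y_g\,d\hat\Lambda=\bar t_g+\theta_n+o_p(1/m),\qquad\theta_n=\int e^{-t}d(\hat\Lambda-\tilde\Lambda)=O(\lambda).$$

With $w=1-e^{-1}$, it follows that

$$\tilde\eta_g=\log(d_g/|g|)-\log\bar t_g-\theta_n/w+o_p(1/m).$$

The common term $\theta_n/w$ cancels in (16). Expanding the two logarithms as before gives (16) with

$$\kappa=\frac{\operatorname{Var}N_i(1)-\operatorname{Var}t_i}{2w^2}=\frac{3/e-1}{2w^2}>0.$$

*Displacement of the pairs.* Take as free coordinates the predictors of the large, ordinary and single cells, together with $\chi_2,\dots,\chi_{J+1}$. Let $\bar\eta$ be the average predictor of the ordinary cells. All pairs have the midpoint

$$\mu=\eta_{L_1}+M(\bar\eta-\eta_{L_1}).$$

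Let $r$ be the total residual of the pairs. The likelihood equations say that the two cells of a pair have equal residuals, and that

$$r_{L_2}=0,\qquad r_{L_1}=(M-1)r,\qquad r_g=-Mr/G\quad\text{for ordinary }g.$$

Suppose that $r<0$. Then $\hat\eta_g<\tilde\eta_g$ for ordinary cells, and $\hat\eta_{L_1}>\tilde\eta_{L_1}$. By (16), $\hat\mu\le C-cM/m\to-\infty$. One cell in each pair has predictor at most $\hat\mu$, and so has a positive residual. Both residuals of every pair are then positive, a contradiction.

Thus $0\le r\le\sum_{\rm pairs}d_g\le CJm$. In $L_1$, $L_2$ and the ordinary cells, this gives

$$|\hat\eta_g-\tilde\eta_g|\le CMJ/G=C/M=o(1/m).$$

Since $\beta_2=\eta_{L_2}-\bar\eta$, (16) yields

$$\hat\beta_2=\{\kappa+o_p(1)\}/m,\qquad\hat\mu\le-n^c.$$

*The two Wald statistics.* The coefficient $\beta_2$ is a difference of averages over two sets of $Gm$ observations on which $|u_i|<2$. Each cell involved has $\sum_{i\in g}\omega_i\ge c|g|$. Lemma A.2(c) therefore gives $v'\hat Iv\ge cnv_2^2$ for all $v$. So $\hat\sigma_2\le Cn^{-1/2}$, and $T_2\ge c\sqrt n/m\ge cn^{a-1/2}$.

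The two counts in a pair are independent, identically distributed integers with variance $O(m)$. By the Chebyshev and Cauchy–Schwarz inequalities, they are equal with probability at least $c/\sqrt m$. Since $J/\sqrt m\to\infty$, some pair $g$ has equal counts.

The residuals of this pair are equal, so its two fitted counts are equal too. Both are therefore at most $Cme^{\hat\mu}$. Let $v$ increase $\chi_g$ by one and leave the other free coordinates fixed. Then $v_3=-(GJ)^{-1/2}$, and $Xv$ is supported on this pair, up to an irrelevant constant in the Cox model. Using $b''\le b'$ or (1), we get $v'\hat Iv\le Cme^{\hat\mu}$. Lemmas A.1(i) and A.2(a) give $|\hat\beta_3|\le n$. Hence, after decreasing $c$,

$$|T_3|\le|\hat\beta_3|\,(v'\hat Iv)^{1/2}/|v_3|\le\exp(-n^c).\qquad∎$$

### A.6 Proof of Theorem 4.2

Let $N=\lfloor n/4\rfloor$ and $k_0=\lceil n^a\rceil$. There is an $N\times k_0$ sign matrix $Z$ such that

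$$\|Z\varphi\|_1\ge cN\|\varphi\|,\qquad\|Z\varphi\|\le C\sqrt N\|\varphi\|\qquad\text{for all }\varphi.$$

Indeed, for independent signs and $\|\varphi\|=1$, Khintchine's inequality gives $E\|Z\varphi\|_1\ge cN$. Symmetrization and contraction bound the expected maximal deviation by $4\sqrt{Nk_0}=o(N)$. The second inequality is the usual operator norm bound.

Let group 1 have $n-2N$ rows $(1,0,0')$. Let group 2 have the $2N$ rows $(1,1,\pm z_i')$, where the $z_i'$ are the rows of $Z$. Since $|x+y|+|x-y|\ge|x|+|y|$, we have $\|Xv\|_1\ge cn\|v\|$. Also $\|Xv\|\le C\sqrt n\|v\|$, so A2 and B1 hold.

In the GLMs, take $\beta=(-1,0,\dots,0)'$. In the Cox model, delete the intercept and take $\beta=0$, $\Lambda_0(t)=t$, a small fixed $\tau\le1$ and no other censoring. All $w_i$ equal a constant $w$.

Let $f\in V$ be the fitted contribution of the last $k_0$ columns. It is the orthogonal projection of $\alpha+u$ on their span. On $V$, this projection sets group 1 to zero and subtracts the mean in group 2. Write $f=f^{(1)}+f^{(2)}$ for the projections of $\alpha$ and $u$.

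Then $\|f^{(1)}\|_\infty\to0$. The quadratic form $\|f^{(1)}\|^2$ has mean $k_0/w$ and variance $O(k_0)$. By (15), $\|f^{(2)}\|^2=o(k)$. Thus $\|f\|^2=\{1+o_p(1)\}k/w$.

*GLMs.* Both $\hat\beta_1$ and $\hat\beta_1+\hat\beta_2$ tend to $-1$, because they are group means of $\eta+\alpha+u$. For $x$ near $-1$, the quantity $b'(x+y)-b'(x)-b''(x)y$ is at least $cy^2$ for small $|y|$, and at least $-Cy^2$ for all $y$. At $y=f_i$ it is therefore at least $c(f_i^{(1)})^2-C(f_i^{(2)})^2$.

Since $\sum f_i=0$, the likelihood equations for the two group means give

$$\bar y_1=b'(\hat\beta_1),\qquad\bar y_2\ge b'(\hat\beta_1+\hat\beta_2)+ck/n.$$

As $\bar y_2-\bar y_1=O_p(n^{-1/2})=o_p(k/n)$, we obtain $\hat\beta_2\le-ck/n$.

*Cox model.* Jensen's inequality, B1 and Lemma A.1(iv) give

$$\sum_{\mathcal R}\phi(f_i)\ge n\phi(\|f_{\mathcal R}\|_1/n)\ge c_1\|f\|^2.$$

By (3), (5) and $\sum f_i=0$, uniformly in $t\le\tau$,

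$$\sum_{\text{group }2}Y_i(t)(e^{f_i}-1)\ge c_1\|f\|^2-C_1\sqrt k\,\|f\|.$$

The constants $c_1,C_1$ do not depend on $\tau\le1$, since $E\omega_i\ge e^{-1}$. Choose $\tau$, and hence $w=1-e^{-\tau}$, so small that the right side exceeds $ck$.

The proportions at risk in the two groups differ by $O_p(n^{-1/2})$ uniformly. Therefore

$$\frac1{2N}\sum_{\text{group }2}Y_i(t)e^{f_i}\ge\Big(1+\frac{ck}n\Big)\frac1{n-2N}\sum_{\text{group }1}Y_i(t).$$

Divide by $S(t,\hat\beta)$ and sum over $t\in\mathcal E$. The likelihood equations give $e^{-\hat\beta_2}\bar d_2\ge(1+ck/n)\bar d_1$, where $\bar d_1,\bar d_2$ are the failure proportions. Both equal $w+O_p(n^{-1/2})$, so again $\hat\beta_2\le-ck/n$.

In all three models, (15) gives $\hat\sigma_2\le Cn^{-1/2}$. Hence $T_2\le-cn^{a-1/2}<-n^\gamma$ with probability tending to one. ∎
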